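\documentclass[aps,pre,twocolumn,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,braket,enumerate}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bz}{\mathbf{z}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Purity and memory in finite-dimensional quantum reservoirs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum reservoir with the echo state property is known to stay maximally mixed for all inputs exactly when its channels are unital. This paper studies the opposite extreme and asks how much a reservoir can remember if it stays pure for all inputs. A damped harmonic oscillator does so with infinite memory. It is shown that a $d$-level system cannot. If the inputs range over a connected set, the state depends on at most the last $\log_2 d$ inputs, that is, one per qubit, and equality holds only for shift registers. The obstruction is quantitative. If the largest eigenvalue of the state never falls below $1-\delta$, then the inputs beyond a lag that depends only on $d$ move the state by at most $180\,d^{5/2}\delta^{1/(2d)}$ in trace distance, however weak the dissipation is. A driven and damped ladder of $d$ levels shows that the exponent is optimal in every dimension and that the prefactor is optimal up to a factor of order $d^2$.
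\end{abstract}

\maketitle

\section{Introduction}

Open quantum systems respond to a signal in a way that depends on its history. {\it Quantum reservoir computing} (QRC) uses this response to process time series: the signal drives a fixed quantum system, and only a readout of its state is trained \cite{fujii,chen}. As in classical reservoir computing (RC) \cite{jaeger,sas}, the state has to be determined by the input history alone. This requirement is the {\it echo state property} (ESP), and the resulting map from input sequences to state sequences is the {\it filter} of the reservoir.

Unitary evolution never forgets its initial condition, so the ESP requires an environment. It does not require the reservoir to become entangled with that environment. A damped oscillator driven by a classical force remains in a coherent state whose amplitude is an exponentially weighted average of the whole input history. Its filter has infinite memory and zero entropy. It is natural to ask whether finitely many levels can do the same and, if not, how close they can come.

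The general theory of QRC in finite dimensions was developed by Mart\'inez-Pe\~na and Ortega \cite{mpo}. They wrote these systems as state-affine systems, characterized the ESP, and proved that the filter is identically the maximally mixed state if and only if the channels are unital. Later works have studied the injectivity of the filter \cite{mpo2}, the role of non-unitality \cite{kobayashi,hu}, and the exponential decay of memory at a rate that depends on the reservoir \cite{sannia,window}. The work closest to our question is that of Baumann, Stein, and Linnhoff-Popien \cite{ceiling}. They show that depolarizing noise and a limited supply of fresh qubits cap the purity of the state, and that this cap limits the memory. Those results concern reservoirs that are too mixed. To our knowledge, no limitation is known for reservoirs that are too pure.

Outside QRC, a channel that keeps {\it all} pure states pure is known to be unitary or constant \cite{davies}, and a non-unitary qubit channel has at most two pure outputs \cite{braun}. Transformations between prescribed sets of pure states are characterized in \cite{cjw}, and the states that lose purity most slowly under a given master equation are studied in \cite{zurek,boixo}. In our problem neither the states nor the dynamics are prescribed.

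This paper answers the question with three theorems. Theorem~\ref{th:pure} shows that a $d$-level reservoir with a pure filter and a connected input set remembers at most $\log_2d$ inputs, and it classifies the cases of equality. Theorem~\ref{th:relax} shows that an orbit of a channel that converges while staying within $\delta$ of the pure states has finished relaxing after $d-1$ steps, up to an error of order $\delta^{1/(2d)}$. Theorem~\ref{th:main} extends this estimate to arbitrary input sequences. None of the bounds involves a contraction rate. The exponent $1/(2d)$ is attained, for $d=2$, by the ``properly engineered'' qubit of \cite{mpo}, and in general by its $d$-level version.

Section~\ref{sec:def} fixes the notation. Section~\ref{sec:res} contains the theorems and their proofs. Section~\ref{sec:disc} discusses their consequences and proves their optimality, and Section~\ref{sec:concl} concludes.

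\section{Definitions}\label{sec:def}

\subsection{Quantum definitions}

Let $\cH$ be a complex Hilbert space of finite dimension $d\geq2$, let $\mathcal{B}(\cH)$ be the space of operators on it, and let $\cS(\cH)$ be the set of density matrices. A {\it channel} is a completely positive and trace-preserving linear map $\Phi$ on $\mathcal{B}(\cH)$. It has a {\it Stinespring isometry} $V:\cH\to\cH\otimes\mathcal{E}$, with $\mathcal{E}$ finite dimensional, such that $\Phi(\rho)=\tr_{\mathcal{E}}(V\rho V^\dagger)$. The linear span of its Kraus operators is its {\it Kraus space}. See \cite{watrous} for the standard facts in this subsection.

Distances and diameters refer to the trace distance $\Delta(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$, which no channel increases. We use the same symbol for a unit vector and for the pure state that it defines. Then
\begin{gather}
\Delta(\psi,\phi)=\sqrt{1-|\braket{\psi|\phi}|^2}\leq\|\psi-\phi\|,\label{eq:puredist}\\
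\Delta(\psi\otimes e,\phi\otimes f)^2\leq\Delta(\psi,\phi)^2+\Delta(e,f)^2.\label{eq:prod}
\end{gather}
A channel maps the pure state $\psi$ to the pure state $\phi$ if and only if $V\psi=\phi\otimes e$ for some unit vector $e$.

The best Lipschitz constant of $\Phi$ on $\cS(\cH)$ is
\begin{equation*}
\eta(\Phi)=\diam\Phi(\cS(\cH)).
\end{equation*}
It depends continuously on $\Phi$, and it equals one if and only if two outputs have orthogonal supports. Otherwise $\Phi$ is {\it strictly contractive}.

The {\it impurity} of a state is $1-\lambda_{\max}(\rho)$. It equals the distance from $\rho$ to a leading eigenvector, and it agrees with $1-\tr\rho^2$ up to a factor of two. A state is {\it $\delta$-pure} if its impurity is at most $\delta$.

Given $\cX\subset\cS(\cH)$, let $\cH_{\cX}$ be the sum of the supports of its elements. Every state on $\cH_{\cX}$ is bounded above by a multiple of a finite sum of elements of $\cX$. This has two consequences. A channel that maps $\cX$ into itself restricts to a channel on $\cH_{\cX}$. A channel that maps all of $\cX$ to one pure state maps all of $\cS(\cH_{\cX})$ to that state.

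\subsection{RC definitions}

We work in the setting of \cite{mpo}. A {\it QRC system} is a family of channels $T_{\bz}$ that depends continuously on an input $\bz$ in a compact set $D_n\subset\mathbb{R}^n$. It has the ESP if the equation
\begin{equation}\label{eq:state}
\rho_t=T_{\bz_t}(\rho_{t-1}),\qquad t\in\mathbb{Z},
\end{equation}
has exactly one solution in $\cS(\cH)^{\mathbb{Z}}$ for each input sequence $\underline{\bz}\in(D_n)^{\mathbb{Z}}$. The filter $U_T$ maps $\underline{\bz}$ to that solution. The set of {\it echo states} is
\begin{equation*}
\cX=\{U_T(\underline{\bz})_0\mid\underline{\bz}\in(D_n)^{\mathbb{Z}}\}.
\end{equation*}
For a {\it word} $w=(\bz_1,\dots,\bz_L)\in(D_n)^L$ we write $T_w=T_{\bz_L}\circ\dots\circ T_{\bz_1}$. We denote by $p(w)$ the restriction of $T_w$ to the traceless Hermitian operators. It is a real matrix of size $d^2-1$ and, for a single input, it is the linear part of the state-affine representation in \cite{mpo}.

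The next statement is standard and goes back to \cite{jaeger}.

\begin{proposition}\label{prop:esp}
If $T$ has the ESP, then $\eta(T_w)\to0$ uniformly as the length of $w$ tends to infinity. The set $\cX$ is compact, it satisfies $\cX=\bigcup_{\bz}T_{\bz}(\cX)$, and it is connected if $D_n$ is connected.
\end{proposition}

\begin{proof}
If the first claim fails, there are arbitrarily long pairs of trajectories with common inputs that end at time zero at distance at least some $\epsilon>0$. Compactness and a diagonal argument then give two different solutions of \eqref{eq:state} for one input sequence, a contradiction. It follows that $U_T(\underline{\bz})_0$ is the uniform limit of $T_{(\bz_{-L},\dots,\bz_0)}(I/d)$. It is hence continuous in the product topology and independent of future inputs, which gives the other claims.
\end{proof}

\noindent{\it Memory.} The largest distance between two echo states whose last $L$ inputs coincide is
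\begin{equation*}
\mu(L)=\sup_{w\in(D_n)^L}\diam T_w(\cX).
\end{equation*}
This function is non-increasing. The {\it memory length} $\ell(T)$ is the least $L\geq0$ with $\mu(L)=0$, and it is infinite if there is none. Thus $\ell(T)=0$ describes the constant filters studied in \cite{mpo}, and $\ell(T)=1$ means that the state depends on the current input only.

\medskip
\noindent{\it Purity.} The impurity $\delta(T)$ of the system is the largest impurity of an echo state. The filter is {\it pure} if $\delta(T)=0$. No condition is imposed on states outside $\cX$.

\section{Results}\label{sec:res}

\subsection{Pure filters}

We begin with a property of single channels. For qubits it is contained in \cite{braun}.

\begin{proposition}\label{prop:gap}
A channel with infinitely many pure outputs has two orthogonal pure outputs. In particular, a strictly contractive channel has only finitely many pure outputs.
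\end{proposition}

\begin{proof}
If $\Phi(\rho)$ is pure, every unit vector in the support of $\rho$ has the same output. The set $Y$ of pure outputs is therefore the projection on the first factor of
\begin{equation*}
\{([\phi],[e])\in\mathbb{P}(\cH)\times\mathbb{P}(\mathcal{E})\mid\phi\otimes e\in V\cH\},
\end{equation*}
a set defined by bilinear equations. We use two facts from \cite[Ch.~1, Secs.~5 and 6]{shafarevich}. The projection of an algebraic subset of a product of complex projective spaces is algebraic, and a projective algebraic set of positive dimension meets every hyperplane. If $Y$ is infinite it has positive dimension, so it meets the hyperplane orthogonal to any one of its points.
\end{proof}

A {\it shift register} on $N$ qubits is a QRC system of the form
\begin{equation}\label{eq:shift}
T_{\bz}(\rho)=\ket{\phi(\bz)}\!\bra{\phi(\bz)}\otimes W(\bz)\tr_N(\rho)W(\bz)^\dagger,
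\end{equation}
where $\tr_N$ discards the last qubit, $\phi(\bz)$ is a pure qubit state, and $W(\bz)$ is a tensor product of $N-1$ one-qubit unitaries. It has the ESP and a pure filter. Its memory length is $N$ if the state $\phi(\bz)$ is not constant.

\begin{theorem}\label{th:pure}
Let $T$ be a QRC system with the ESP, a pure filter, and a connected input set. Then:
\begin{enumerate}[(i)]
\item $\ell(T)\leq\log_2d$.
\item If equality holds, there is a unitary identification $\cH\cong(\mathbb{C}^2)^{\otimes\ell(T)}$ under which $T$ is a shift register.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Restricting $T$ to $\cH_{\cX}$ does not change the filter, so we assume that $\cH=\cH_{\cX}$. Let $w$ be a word. If $T_w$ is constant on $\cX$, then $\eta(T_w)=0$. If it is not, $T_w(\cX)$ is a connected set of pure states with more than one point. It is then infinite, and $\eta(T_w)=1$ by Proposition~\ref{prop:gap}.

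The continuous function $w\mapsto\eta(T_w)$ is therefore identically zero or identically one on each of the connected sets $(D_n)^L$. By Proposition~\ref{prop:esp} it is zero for large $L$, so $\ell=\ell(T)$ is finite. We may assume that $\ell\geq1$. Then {\it every} word of length $\ell-1$ maps $\cX$ to an infinite set, and every word of length $\ell$ maps it to a point.

Fix one input value, let $\Phi$ be its channel, and let $V$ be a Stinespring isometry of $\Phi$. For $0\leq k\leq\ell$ put
\begin{equation*}
\cX_k=\Phi^{\ell-k}(\cX),\qquad\cH_k=\cH_{\cX_k}.
\end{equation*}
Then $\cX_0$ is a point and $\cX_\ell=\cX$. We claim that, for $k<\ell$, every $\phi\in\cX_k$ has infinitely many preimages under $\Phi$ in $\cX_{k+1}$. Indeed, $\phi\in\Phi^{\ell-k}T_w(\cX)$ for some word $w$ of length $k$, and this set is a point. The set $\Phi^{\ell-k-1}T_w(\cX)\subset\cX_{k+1}$ is infinite and is mapped to it.

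Choose a basis $\phi_1,\dots,\phi_r$ of $\cH_k$ inside $\cX_k$, and two different preimages $\psi_i,\psi_i'\in\cX_{k+1}$ of each $\phi_i$. We have $V\psi_i=\phi_i\otimes e_i$ and $V\psi_i'=\phi_i\otimes e_i'$, where $e_i$ and $e_i'$ are not proportional. These $2r$ vectors are linearly independent. Hence
\begin{equation}\label{eq:double}
\dim\cH_{k+1}\geq2\dim\cH_k,
\end{equation}
and $d\geq2^\ell$.

(ii) If $d=2^\ell$, then $\cH=\cH_{\cX}$ and \eqref{eq:double} is an equality for every $k$. For $\phi\in\cX_k$ let
\begin{equation*}
E_\phi=\{e\in\mathcal{E}\mid\phi\otimes e\in V\cH_{k+1}\},
\end{equation*}
a space of dimension at least two. Counting dimensions gives $V\cH_{k+1}=\bigoplus_i\phi_i\otimes E_{\phi_i}$ and $\dim E_{\phi_i}=2$. If $\phi=\sum_ic_i\phi_i\in\cX_k$ and $c_i\neq0$, it follows that $E_\phi\subset E_{\phi_i}$, so the two spaces are equal. Thus $E_\phi$ is locally constant on the connected set $\cX_k$, and $V$ identifies $\cH_{k+1}$ with $\cH_k\otimes\mathbb{C}^2$.

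Iterating, we obtain $\cH\cong(\mathbb{C}^2)^{\otimes\ell}$, and all echo states are product states. By the claim in (i), any values of the first $k$ factors that occur in $\cX$ occur with infinitely many values of the next factor. A nonzero binary form has finitely many projective zeros. By induction on the number of factors, a homogeneous polynomial on $\cH$ that vanishes on $\cX$ therefore vanishes on all product vectors.

Let $V_{\bz}$ be a Stinespring isometry of $T_{\bz}$. The condition that $V_{\bz}\psi$ be a product over the $\ell$ qubits and the environment is given by homogeneous quadratic equations in $\psi$, and it holds on $\cX$. Hence $T_{\bz}$ maps all pure product states to pure product states.

Now fix pure states of all the qubits except the $i$th, and consider the channel from qubit $i$ to output qubit $j$. It preserves purity, so it is unitary or constant \cite[Sec.~2.3]{davies}. By the continuity of $\eta$, the alternative depends neither on $\bz$ nor on the other qubits. Draw an arrow $i\to j$ in the unitary case. At most one arrow leaves $i$, since two of them would turn an overlap $c\in(0,1)$ into one of at most $c^2$ and increase a distance.

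Changing one factor of a pure product state thus changes the factor at the end of its arrow, if there is one, and nothing else. It follows that $T_w$ is non-constant exactly when there is a directed walk with as many arrows as $w$ has letters. The longest walk then has $\ell-1$ arrows. There are no cycles, so this walk visits all the qubits, and after renumbering them the arrows are exactly $1\to2\to\dots\to\ell$. This proves \eqref{eq:shift} on pure product states, which span $\mathcal{B}(\cH)$.
\end{proof}

\begin{remark}
The value $\lfloor\log_2d\rfloor$ is attained for every $d$: run a shift register on a subspace, after a channel that sends the orthogonal complement into it. With mixed echo states, a finite memory can be exponentially longer. In Bloch coordinates, the delay line $\mathbf{x}\mapsto\epsilon(z,x_1,\dots,x_{d^2-2})$, $z\in[-1,1]$, is a channel for small $\epsilon>0$, because its Choi matrix is close to a positive multiple of the identity. Its memory length is $d^2-1$.
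\end{remark}

\begin{example}\label{ex:counter}
Connectedness cannot be dropped. Let the input be binary. Let $T_1$ reset the system to $\ket{d-1}$, and let $T_0$ measure the level $k\in\{0,\dots,d-1\}$ and prepare $\ket{\max(k-1,0)}$. The filter is pure and $\ell(T)=d-1$. This is the largest finite memory of a classical deterministic automaton with $d$ states \cite{perles}.
\end{example}

\subsection{Nearly pure relaxation}

We now allow some impurity. A system that stays nearly pure leaves its environment in a state that is nearly a product over successive time intervals. Product vectors that differ in enough factors are linearly independent \cite{chefles,lovitz}, whereas $d+1$ vectors of $\cH$ are not. We need a robust version of this idea.

Fix $0<\delta<1/2$, and choose a leading eigenvector $\psi_\rho$ for each $\delta$-pure state $\rho$. It is unique up to a phase. Let $\Psi$ be a channel with a fixed Stinespring isometry $V$, and suppose that $\rho$ and $\rho'=\Psi(\rho)$ are $\delta$-pure. Since $(1-\delta)\ket{\psi_\rho}\!\bra{\psi_\rho}\leq\rho$, the state $\Psi(\psi_\rho)$ has weight at most $\delta/(1-\delta)\leq2\delta$ outside $\psi_{\rho'}$. The vector $(\bra{\psi_{\rho'}}\otimes I)V\psi_\rho$ therefore has norm at least $1-2\delta$. We call its normalization $e$ the {\it emitted vector}. It satisfies
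\begin{equation}\label{eq:emit}
\|V\psi_\rho-\psi_{\rho'}\otimes e\|\leq2\sqrt\delta.
\end{equation}

If a second such state $\sigma$, with output $\sigma'$, emits $f$, then
\begin{equation}\label{eq:loss}
\Delta(\rho,\sigma)^2-\Delta(\rho',\sigma')^2\leq\Delta(e,f)^2+16\sqrt\delta.
\end{equation}
Indeed, \eqref{eq:puredist} and \eqref{eq:emit} give
\begin{align*}
\Delta(\rho,\sigma)&\leq\Delta(\psi_{\rho'}\otimes e,\psi_{\sigma'}\otimes f)+4\sqrt\delta+2\delta,\\
\Delta(\psi_{\rho'},\psi_{\sigma'})&\leq\Delta(\rho',\sigma')+2\delta.
\end{align*}
For $x,y\in[0,1]$ and $c\geq0$, the inequality $x\leq y+c$ implies $x^2\leq y^2+2c$. Together with \eqref{eq:prod}, this yields \eqref{eq:loss}.

\begin{lemma}\label{lem:emit}
For any $\delta$-pure states $\sigma_1,\dots,\sigma_{d+1}$ there is an index $i$ with the following property. Apply channels $\Psi_1,\dots,\Psi_d$ in succession, and suppose that all $d+1$ trajectories remain $\delta$-pure. Let $e_{j,b}$ be the vector emitted by trajectory $j$ in step $b$. Then, for every bijection $\pi$ from the steps to the trajectories other than $i$,
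\begin{equation*}
\min_{b}\Delta(e_{i,b},e_{\pi(b),b})^2\leq12\,\delta^{1/d}.
\end{equation*}
\end{lemma}

\begin{proof}
There is a linear relation $\sum_jc_j\psi_{\sigma_j}=0$ with $c_i=1$ for some $i$ and $|c_j|\leq1$ for all $j$. This defines $i$. Let $\chi_j$ be the leading eigenvector at the end of trajectory $j$. By \eqref{eq:emit}, the composition of the $d$ Stinespring isometries maps $\psi_{\sigma_j}$ to within $2d\sqrt\delta$ of
\begin{equation*}
y_j=\chi_j\otimes e_{j,1}\otimes\dots\otimes e_{j,d}.
\end{equation*}
Hence $\|\sum_jc_jy_j\|\leq2d(d+1)\sqrt\delta$.

Put $\Delta_b=\Delta(e_{i,b},e_{\pi(b),b})$. We may assume that all these numbers are positive. Choose unit vectors $f_b\perp e_{\pi(b),b}$ with $|\braket{f_b|e_{i,b}}|=\Delta_b$. The unit vector $\chi_i\otimes f_1\otimes\dots\otimes f_d$ is orthogonal to every $y_j$ with $j\neq i$. Taking its inner product with $\sum_jc_jy_j$ gives
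\begin{equation*}
\Delta_1\cdots\Delta_d\leq2d(d+1)\sqrt\delta\leq12^{d/2}\sqrt\delta.\qedhere
\end{equation*}
\end{proof}

\begin{theorem}\label{th:relax}
Let $\Phi$ be a channel and let $\rho_t=\Phi^t(\rho_0)$ converge to $\rho_\infty$. If every $\rho_t$ is $\delta$-pure, with $\delta\geq0$, then
\begin{equation*}
\Delta(\rho_{d-1},\rho_\infty)\leq30\,d^{5/2}\,\delta^{1/(2d)}.
\end{equation*}
\end{theorem}

\begin{proof}
The bound is trivial for $\delta\geq1/2$, and the case $\delta=0$ follows by taking a limit. Assume $0<\delta<1/2$ and put $\theta=\delta^{1/(2d)}$, so that $\sqrt\delta\leq\theta^2$. We allow the time $t=\infty$, with $\infty+s=\infty$. We apply the lemma twice, to exclude first abrupt and then gradual relaxation.

{\it Abrupt relaxation.} Let $e_t$ be the vector emitted by $\rho_t$ under $\Phi$, and let $a_t=\Delta(e_t,e_\infty)$. The leading eigenvalue of $\rho_\infty$ is simple, so $a_t\to0$. We claim that $A=\max_{t\geq d-1}a_t$ satisfies
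\begin{equation}\label{eq:A}
A^2\leq48\,d^2\theta^2.
\end{equation}
Suppose that $A>0$. For $1\leq j\leq d$, let $r_j$ be the last time at which $a_t\geq(d+1-j)A/d$. Then $d-1\leq r_1\leq\dots\leq r_d<\infty$. Take
\begin{equation*}
\sigma_j=\rho_{r_j-d+j}\quad(1\leq j\leq d),\qquad\sigma_{d+1}=\rho_\infty,
\end{equation*}
and apply $\Phi$ to these states $d$ times. Number the steps backwards, so that step $j$ is preceded by $d-j$ applications of $\Phi$.

In step $j$, trajectory $j$ emits $e_{r_j}$. A trajectory $k$ with $j<k\leq d$ emits $e_{r_k+k-j}$, and $r_k+k-j>r_{j+1}$. Trajectory $d+1$ emits $e_\infty$. All the trajectories $k>j$ thus emit vectors within $(d-j)A/d$ of $e_\infty$. Consequently, in step $j$, the vector emitted by trajectory $j$ is at distance at least $A/d$ from that of every trajectory $k>j$.

Let $i$ be the index given by Lemma~\ref{lem:emit}. Assign each step $j<i$ to trajectory $j$. If $i\leq d$, keep trajectory $d+1$ in reserve and go through $j=d,d-1,\dots,i+1$. The trajectory in reserve has an index larger than $j$. So either it or trajectory $j$ emits, in step $j$, a vector at distance at least $A/(2d)$ from that of trajectory $i$. Assign step $j$ to that one and keep the other in reserve. Finally, assign step $i$ to the last reserve, whose index exceeds $i$. This is a bijection in which all the distances are at least $A/(2d)$, and the lemma gives \eqref{eq:A}.

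Put $\kappa=14d\theta$. Since $4A^2+16\theta^2\leq\kappa^2$, inequality \eqref{eq:loss} shows that
\begin{equation}\label{eq:small}
\Delta(\rho_s,\rho_t)^2-\Delta(\rho_{s+1},\rho_{t+1})^2\leq\kappa^2
\end{equation}
whenever $d-1\leq s,t\leq\infty$.

{\it Gradual relaxation.} Let $g(t)=\Delta(\rho_t,\rho_\infty)$, and suppose that $m=g(d-1)>30d^{5/2}\theta$. From time $d-1$ on, $g$ decreases to zero in steps of size at most $\kappa$, by \eqref{eq:small}. For $1\leq j\leq d$, let $t_j$ be the first $t\geq d-1$ with $g(t)\leq(d+1-j)m/d$, and let $t_{d+1}=\infty$. For $j\neq k$ we have
\begin{equation*}
\Delta(\rho_{t_j},\rho_{t_k})\geq|g(t_j)-g(t_k)|\geq\frac md-\kappa>\sqrt{2d}\,\kappa,
\end{equation*}
because $30/14>\sqrt2+1/\sqrt2$ and $d\geq2$.

Let $i$ be the index that Lemma~\ref{lem:emit} gives for the states $\rho_{t_j}$. The $d$ functions
\begin{equation*}
h_j(s)=\Delta(\rho_{t_i+s},\rho_{t_j+s})^2,\qquad j\neq i,
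\end{equation*}
start above $2d\kappa^2$ and decrease to zero in steps of size at most $\kappa^2$. Set $s_0=0$. For $b=1,\dots,d$, let $s_b$ be the first time at which some function not yet selected has lost at least $\kappa^2$ since $s_{b-1}$. Select one such function and call its index $\pi(b)$. Each remaining function loses less than $2\kappa^2$ per round. It therefore starts every round above $2\kappa^2$, so all the $s_b$ exist.

Take $\Psi_b=\Phi^{s_b-s_{b-1}}$. By \eqref{eq:loss}, for every $b$,
\begin{equation*}
\Delta(e_{i,b},e_{\pi(b),b})^2\geq\kappa^2-16\theta^2>12\theta^2.
\end{equation*}
This contradicts the lemma.
\end{proof}

The number of steps cannot be reduced. In Example~\ref{ex:counter}, the orbit of $\ket{d-1}$ under $T_0$ is pure and is still orthogonal to its limit after $d-2$ steps.

\subsection{A purity--memory inequality}

To pass from one channel to arbitrary input sequences we use three classical results.

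\medskip
\noindent{\it The Amitsur--Levitzki theorem} \cite{al}. Any $2\nu$ matrices of size $\nu$ satisfy $\sum_\pi\operatorname{sgn}(\pi)A_{\pi(1)}\cdots A_{\pi(2\nu)}=0$, where the sum runs over all permutations.

\medskip
\noindent{\it Shirshov's lemma} \cite[Ch.~7]{lothaire}. Fix a finite ordered alphabet and positive integers $k$ and $r$. Every sufficiently long word contains either the $k$th power of a nonempty word, or $r$ consecutive nonempty factors such that every nontrivial permutation of them makes the word lexicographically smaller.

\medskip
\noindent{\it Levitzki's theorem} \cite[Sec.~2.1]{radjavi}. In a semigroup of nilpotent matrices of size $r$, every product of $r$ elements is zero.

\begin{theorem}\label{th:main}
For every $d$ there is an integer $L_d$ such that every $d$-dimensional QRC system with the ESP and impurity $\delta=\delta(T)$ has the following properties.
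\begin{enumerate}[(i)]
\item For every nonempty word $u$,
\begin{equation*}
\diam T_u^{d-1}(\cX)\leq60\,d^{5/2}\,\delta^{1/(2d)}.
\end{equation*}
\item For every $L\geq L_d$,
\begin{equation}\label{eq:main}
\mu(L)\leq180\,d^{5/2}\,\delta^{1/(2d)}.
\end{equation}
\item If the filter is pure, then $\ell(T)\leq d(d-1)/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Proposition~\ref{prop:esp}, the nested compact sets $T_u^t(\cS(\cH))$ shrink to a point. The orbit of any echo state under $T_u$ stays in $\cX$ and converges to that point. Theorem~\ref{th:relax} and the triangle inequality give the claim.

(ii) Let $B=60d^{5/2}\delta^{1/(2d)}$ and $\nu=d^2-1$. We first show that
\begin{equation}\label{eq:crude}
\mu(L')\leq CB
\end{equation}
for some $L'$ and $C$ that depend only on $d$. Consider the seminorm $|A|=\sup_{\rho,\sigma\in\cX}\frac12\|A(\rho-\sigma)\|_1$, for which $|p(w)|=\diam T_w(\cX)$.

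If all the $p(\bz)$ vanish there is nothing to prove. Otherwise, choose among them a basis of their span that has maximal volume. By Cramer's rule, every $p(\bz)$ is a combination of this basis with coefficients in $[-1,1]$. The corresponding inputs form an alphabet of at most $\nu^2$ letters. Let $L'$ be a length given by Shirshov's lemma for $\nu^2$ letters, $k=d-1$, and $r=2\nu$.

Let $w$ be a word of length $L'$ in this alphabet. If it contains a $(d-1)$th power, then $|p(w)|\leq B$. This follows from (i), because the earlier letters map $\cX$ into itself and the later ones do not increase distances. If it does not, the Amitsur--Levitzki identity expresses $p(w)$ as a signed sum of fewer than $(2\nu)!$ matrices $p(w')$, where each $w'$ has the same length and is lexicographically smaller. There are at most $Q=\nu^{2L'}$ words, so induction gives $|p(w)|\leq[(2\nu)!]^QB$. Expanding an arbitrary word of length $L'$ in the basis proves \eqref{eq:crude} with $C=Q[(2\nu)!]^Q$.

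We now improve the constant. Let $M=(4d+1)^\nu$. Drive two echo states by a common word of length $M$, and let $\xi_0,\dots,\xi_M$ be their successive differences. With $\|\xi\|=\frac12\|\xi\|_1$, these vectors lie in a ball of radius $\|\xi_0\|$ in a real space of dimension $\nu$. By comparison of volumes, there are $s<t$ with $\|\xi_t-\xi_s\|\leq\|\xi_0\|/(2d)$. Let $u$ be the word applied between these times, so that $T_u(\xi_s)=\xi_t$. Telescoping gives
\begin{equation*}
\|T_u^{d-1}(\xi_s)-\xi_s\|\leq(d-1)\|\xi_t-\xi_s\|\leq\tfrac12\|\xi_0\|.
\end{equation*}
By (i), $\|\xi_M\|\leq\|\xi_s\|\leq B+\frac12\|\xi_0\|$. Hence
\begin{equation*}
\mu(L+M)\leq B+\tfrac12\mu(L)\quad\text{for all }L.
\end{equation*}
With $L_d=L'+M\lceil\log_2C\rceil$, iteration from \eqref{eq:crude} yields $\mu(L_d)\leq3B$.

(iii) We may assume that $\cH=\cH_{\cX}$. Consider the semigroup generated by the Kraus spaces of the $T_{\bz}$. Each element $K$ belongs to the Kraus space of some $T_u$. By (i), $T_u^{d-1}$ has a single output, which is pure, so $K^{d-1}$ has rank at most one. The exterior squares $\Lambda^2K$ thus form a semigroup of nilpotent matrices of size $r=d(d-1)/2$. By Levitzki's theorem, every product of $r$ generators has rank at most one.

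Take two echo states and a word $(\bz_1,\dots,\bz_r)$. An operator in the Kraus space of $T_{\bz}$ maps an echo state to a multiple of the next one, and that multiple vanishes only on a proper subspace of the Kraus space. Two proper subspaces do not cover a vector space. We can therefore choose successively operators $K_j$ in the Kraus space of $T_{\bz_j}$ such that $K_r\cdots K_1$ annihilates neither state. This product has rank one, so the two final states coincide.
\end{proof}

As a consequence, the logarithmic bound of Theorem~\ref{th:pure} is stable, uniformly in the rate of dissipation.

\begin{corollary}\label{cor:stable}
For every $d$ and $\epsilon>0$ there is $\delta>0$ such that every $d$-dimensional QRC system with the ESP, a connected input set, and $\delta(T)\leq\delta$ satisfies $\mu(\lfloor\log_2d\rfloor)<\epsilon$.
\end{corollary}

\begin{proof}
Take a sequence of counterexamples whose impurities tend to zero. Along a subsequence, their sets of channels and of echo states converge in the Hausdorff distance to a compact connected set $\mathcal{T}$ of channels and a compact set $\cX$ of pure states, with $\cX=\bigcup_{\Phi\in\mathcal{T}}\Phi(\cX)$. By \eqref{eq:main}, every product of $L_d$ elements of $\mathcal{T}$ is constant on $\cX$, and hence on $\cS(\cH_{\cX})$. Using $\mathcal{T}$ itself as the input set, we obtain a QRC system on $\cH_{\cX}$ that has the ESP and whose set of echo states is $\cX$. It satisfies $\mu(\lfloor\log_2d\rfloor)\geq\epsilon$, contrary to Theorem~\ref{th:pure}.
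\end{proof}

\section{Discussion}\label{sec:disc}

For two common designs the conclusions are stronger. Suppose first that each $T_{\bz}$ is strictly contractive, as happens when an encoding is followed by strictly contractive noise \cite{mpo2}. If the input set is connected and the filter is pure, then $T_{\bz}(\cX)$ is connected and, by Proposition~\ref{prop:gap}, finite. The state therefore depends on the current input only.

Suppose next that each $T_{\bz}$ is obtained by integrating a master equation for a finite time. These channels are injective, so a finite memory forces $\cX$ to be a point. Any such reservoir that responds to its input at all must have mixed echo states.

The results also cover monitored reservoirs whose measurement outcomes are averaged, as in \cite{mpo}, since that evolution is a channel. They do not apply to states conditioned on a measurement record, which may purify \cite{maassen} but are not functions of the input alone.

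It remains to show that the dependence on $\delta$ and $d$ in our bounds is the right one.

\subsection{A nearly optimal QRC system}

Let $b=\sum_{k=1}^{d-1}\sqrt k\ket{k-1}\!\bra{k}$. Each input $z\in[-1,1]$ is held for a time $\tau>0$, during which
\begin{equation}\label{eq:ladder}
\dot\rho=\frac{\gamma az}{2}[b^\dagger-b,\rho]+\gamma b\rho b^\dagger-\frac\gamma2\{b^\dagger b,\rho\}.
\end{equation}
Here $\gamma>0$ is the damping rate and $a>0$ sets the amplitude of the drive. For $d=2$ this is, up to a rotation about the $z$ axis, the ``properly engineered'' qubit of \cite{mpo} with field $\gamma az$. Without the truncation it is the oscillator mentioned in the Introduction.

\begin{proposition}\label{prop:ladder}
The system \eqref{eq:ladder} has the ESP. If $a\leq1/4$, then, for all $L$,
\begin{equation}\label{eq:ladderbounds}
\delta(T)\leq\frac{d\,a^{2d}}{(d-1)!},\qquad\mu(L)\geq\frac a2\,e^{-\gamma\tau L/2}.
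\end{equation}
In particular,
\begin{equation}\label{eq:sharp}
\mu(L)\geq\tfrac15\,e^{-\gamma\tau L/2}\sqrt d\;\delta(T)^{1/(2d)}.
\end{equation}
\end{proposition}

\begin{proof}
Put $f=\gamma az/2$ and $G=f(b^\dagger-b)-\gamma b^\dagger b/2$. The Dyson expansion writes $T_z(\psi)$ as a sum over $k$ of integrals, over $0\leq s_1\leq\dots\leq s_k\leq\tau$, of the operators $\gamma^k\ket{y}\!\bra{y}$, where
\begin{equation*}
y=e^{G(\tau-s_k)}b\cdots b\,e^{G(s_2-s_1)}b\,e^{Gs_1}\psi.
\end{equation*}
By continuity, all these vectors belong to the support of the output, and in particular so does $e^{G\tau}b^k\psi$. If $k$ is the highest level present in $\psi$, this is a nonzero multiple of $e^{G\tau}\ket0$. No two outputs are therefore orthogonal. By compactness, $\max_z\eta(T_z)<1$, which gives the ESP \cite[Prop.~1]{mpo}.

Consider the solution for an arbitrary input sequence, in continuous time. Let $M_k=\langle b^{\dagger k}b^k\rangle$. Equation \eqref{eq:ladder} and the Cauchy--Schwarz inequality give
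\begin{align*}
\dot M_k&=2kf\operatorname{Re}\langle b^{\dagger(k-1)}b^k\rangle-k\gamma M_k\\
&\leq k\gamma\big(a\sqrt{M_{k-1}M_k}-M_k\big)\\
&\leq\tfrac12k\gamma\,(a^2M_{k-1}-M_k).
\end{align*}
The moments are bounded on the whole time axis and $M_0=1$, so $M_k\leq a^{2k}$ by induction. The population $P=M_{d-1}/(d-1)!$ of the top level is thus at most $a^{2d-2}/(d-1)!$, and $\beta=\langle b\rangle$ satisfies $|\beta|\leq a$.

Let $v=M_1-|\beta|^2$. Using $[b,b^\dagger]=I-d\ket{d-1}\!\bra{d-1}$, we find
\begin{equation}\label{eq:moments}
\dot\beta=f(1-dP)-\frac\gamma2\beta,\qquad\dot v=2fdP\operatorname{Re}\beta-\gamma v.
\end{equation}
Hence $v\leq d\,a^{2d}/(d-1)!$. Embed $\cH$ in the space of an oscillator with annihilation operator $\hat b$, and let $\ket\beta$ be the coherent state of amplitude $\beta$. The displaced number operator $(\hat b-\beta)^\dagger(\hat b-\beta)$ has mean $v$ and dominates $I-\ket\beta\!\bra\beta$. Therefore
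\begin{equation}\label{eq:fid}
\lambda_{\max}(\rho)\geq\braket{\beta|\rho|\beta}\geq1-v,
\end{equation}
which proves the first bound in \eqref{eq:ladderbounds}.

For $a\leq1/4$ we have $dP\leq1/8$ and $v\leq a^2/8$. By \eqref{eq:moments}, the stationary state for $z=1$ has $\beta\in[7a/8,a]$. After $L$ inputs equal to zero, $\beta$ and $v$ become $x\beta$ and $x^2v$, where $x=e^{-\gamma\tau L/2}$. By \eqref{eq:fid} and the Fuchs--van de Graaf inequality, the resulting state is within $x\sqrt v$ of $\ket{x\beta}$. Its distance to $\ket0$, the echo state of the zero input, is therefore at least
\begin{equation*}
\sqrt{1-e^{-x^2\beta^2}}-x\sqrt v\geq\left(\frac78\sqrt{\frac{31}{32}}-\frac1{\sqrt8}\right)xa\geq\frac{xa}2.
\end{equation*}
This is the second bound. Finally, $d!\geq(d/e)^d$ and $d^{1/d}\leq e^{1/e}$ turn the first bound into $a\geq0.41\sqrt d\,\delta(T)^{1/(2d)}$, and \eqref{eq:sharp} follows.
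\end{proof}

For any prescribed lag, $\gamma\tau$ can be chosen so that the exponential in \eqref{eq:sharp} is close to one. Letting $a\to0$ then shows that the exponent $1/(2d)$ in Theorems~\ref{th:relax} and \ref{th:main} cannot be increased, even at the price of a longer lag or a larger prefactor. It also shows that the best prefactor lies between constant multiples of $d^{1/2}$ and $d^{5/2}$.

Taking $a=1/4$ and comparing with \eqref{eq:main}, the infimum of the impurities of the $d$-level reservoirs with $\mu(L_d)\geq1/10$ is
\begin{equation*}
\exp[-\Theta(d\log d)].
\end{equation*}
The unavoidable impurity is thus positive in every finite dimension, but it is appreciable only for systems with few levels.

\section{Conclusions}\label{sec:concl}

We have shown that a finite-dimensional quantum reservoir cannot combine a pure state with infinite memory. With a connected input set it remembers at most one input per qubit, and only shift registers reach that limit. Memory at long lags has amplitude at most of order $\delta^{1/(2d)}$, and a truncated damped oscillator attains that order. Together with the results of \cite{mpo} on unital channels, this constrains the filter at both ends of the purity scale.

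Three questions are left open. For pure filters with a disconnected input set, we only place the largest memory length between $d-1$ and $d(d-1)/2$. The lag $L_d$ produced by our proof is very large, although $d-1$ periods suffice for periodic inputs. Finally, Corollary~\ref{cor:stable} comes without a rate, and we do not know whether the exponent $1/(2d)$ already holds at lag $\lfloor\log_2d\rfloor$ when the input set is connected.

\end{document}
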